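# Default Reasoning with the Standard Strict Lifting of a Partial Preorder Needs Rules with $2^n-1$ Premises

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern considered two ways of lifting a partial preorder on worlds to a strict order on sets of worlds. One leads to the default logic of Kraus, Lehmann, and Magidor, whose rules have at most two premises. We show that the other has no finite complete set of rules whose premises and conclusions are defaults. With $n\ge 2$ primitive propositions, rules with $2^n-1$ premises are necessary and sufficient. More generally, if worlds take their likelihoods in a scale from a given class of partial orders, with ties allowed, then finitely many rules suffice exactly when every scale is linear. Once Boolean combinations of defaults are admitted, however, seven axiom schemes are complete for the class of all structures. The exact bound also holds for weakly skeptical inference from sets of ranking functions, for which the axioms give a representation theorem.

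## 1 INTRODUCTION

In a *preferential structure*, worlds are compared by a reflexive, transitive relation $\succeq$, read "is at least as likely as". Two worlds may be tied, and they may be incomparable. Following Lewis [1973], write $U\succeq^*V$ if each world in $V$ is matched by a world in $U$ that is at least as likely. Halpern [1996, 1997] observed that there are two strict versions of this relation. The *standard* one is its strict part: $U\succ'V$ if $U\succeq^*V$ and not $V\succeq^*U$. In finite structures the other, $U\succ^*V$, says that $U$ is nonempty and each world in $V$ is strictly below a world in $U$. The two coincide for total preorders.

Either relation gives a meaning to defaults. We accept "if $\psi$ then normally $\varphi$" when $\psi$ is impossible or $\psi\wedge\varphi$ is more likely than $\psi\wedge\neg\varphi$. With $\succ^*$, the result is the logic of Kraus, Lehmann, and Magidor [1990] (KLM), which is generated by a few rules with at most two premises each. Halpern chose $\succ^*$ because of this connection, and proved a representation theorem and a completeness theorem for it. He also showed that $\succ'$ lacks the property responsible for the KLM rules. That leaves open whether some other list of rules does the same job for $\succ'$.

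We show that no finite list does, and we measure the failure exactly. By a *rule* we mean one whose premises and conclusion are defaults, as in KLM.

- With $n\ge2$ primitive propositions, every sound and complete system for the defaults of $\succ'$ has a rule with at least $2^n-1$ premises. Rules with at most $2^n-1$ premises suffice.
- Suppose that worlds take their likelihoods in a partially ordered scale from some fixed class, and that several worlds may take the same value. Then a finite complete set of rules exists if and only if all the scales are linear. A scale with just two incomparable values already rules one out.
- For the class of all structures, the Boolean combinations of defaults do have a finite axiomatization. We give seven schemes and prove a representation theorem for them.

The last result rests on turning a weakness of $\succ'$ to use. A set $Y$ can be more likely than each of $X_1$ and $X_2$ without being more likely than their union. When that happens, $Y$ and $X_1\cup X_2$ are equally likely, and every other set can be compared with them by a formula of fixed size. Saying that it has happened takes a negated default, which rules cannot mention.

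Section 2 sets up the semantics. Section 3 proves the bounds on rules, and Section 4 gives the axiomatization. Section 5 discusses earlier work and transfers the results to weakly skeptical inference. Section 6 concludes.

## 2 FROM PREORDERS ON WORLDS TO DEFAULTS

Fix $n\ge2$ primitive propositions. Let $\Omega$ be the set of truth assignments and let $N=2^n$. A *structure* is a triple $M=(W,\succeq,\pi)$, where $\succeq$ is a preorder on $W$ and $\pi:W\to\Omega$. The set $W$ may be empty or infinite, and worlds may share a truth assignment. We call $M$ *full* if $\pi$ is onto.

We use the above definition of $\succeq^*$ in infinite structures too, as in [Halpern 1997]. All the countermodels we construct are finite, so the theorems also hold if only finite structures are admitted.

For $U\subseteq\Omega$, put
$$f(U)=\{w\in W: u\succeq w\text{ for some }u\text{ with }\pi(u)\in U\}.$$
The map $f$ preserves unions, and $\pi^{-1}(U)\succeq^*\pi^{-1}(V)$ iff $f(U)\supseteq f(V)$.

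The default "if $\psi$ then normally $\varphi$" is determined by the set $U$ of assignments satisfying $\psi\wedge\varphi$ and the set $V$ satisfying $\psi\wedge\neg\varphi$. We therefore define a *default* to be an expression $U\rhd V$, where $U$ and $V$ are **disjoint** subsets of $\Omega$. Reading "more likely" as $\succ'$ gives
$$M\models U\rhd V\quad\text{iff}\quad f(V)=\emptyset\ \text{ or }\ f(V)\subsetneq f(U).$$
In particular, $U\rhd V$ implies $f(V)\subseteq f(U)$. We often omit the braces around singletons.

Most of our examples have a simple form. Let $\mathcal C$ be a family of nonempty subsets of $\Omega$, called *clusters*. The structure $M[\mathcal C]$ has a world $(C,a)$, with truth assignment $a$, for each $a\in C\in\mathcal C$. Worlds from the same cluster are tied, and all other pairs are incomparable. If $V$ meets no cluster, then $U\rhd V$ holds. Otherwise it holds iff every cluster meeting $V$ meets $U$, and some cluster meets $U$ but not $V$.

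**Example 2.1:** With the clusters $\{b,x\}$ and $\{b,y\}$, both $b\rhd x$ and $b\rhd y$ hold, but $b\rhd\{x,y\}$ fails. So the structure accepts "normally not $x$" and "normally not $y$" without accepting their conjunction. The ties matter here. In a finite antisymmetric structure, $\succ'$ and $\succ^*$ agree on disjoint sets. ∎

A *closure operator* on $\Omega$ is a monotone, idempotent map $d:2^\Omega\to2^\Omega$ with $U\subseteq d(U)$. Let $M_d$ be the structure whose clusters are the complements of the $d$-closed sets other than $\Omega$.

**Lemma 2.2:** *We have $M_d\models U\rhd V$ iff $V\subseteq d(\emptyset)$ or $d(V)\subsetneq d(U)$. The structure $M_d$ is full iff $d(\emptyset)=\emptyset$. Every structure satisfies the same defaults as some $M_d$.*

**Proof:** In $M_d$, we have $f(V)\subseteq f(U)$ iff every closed set containing $U$ contains $V$, that is, iff $d(V)\subseteq d(U)$. This gives the first two claims. For the third, take $d(U)=\{a:f(a)\subseteq f(U)\}$. ∎

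The following principles hold in every structure. Here and below, a scheme applies only when the two sides of each of its defaults are disjoint.

**D1.** $U\rhd\emptyset$.

**D2.** $(U\rhd V)\Rightarrow(U'\rhd V')$, if $U\subseteq U'$ and $V'\subseteq V$.

**D3.** $(U\rhd Z)\wedge((U\cup Z)\rhd V)\Rightarrow(U\rhd V)$.

For D3, note that $U\rhd Z$ gives $f(U\cup Z)=f(U)$.

Given a set $\Sigma$ of defaults, define
$$c(U)=U\cup\{a\notin U:(U\rhd a)\in\Sigma\}.$$

**Lemma 2.3:** *Suppose $\Sigma$ is closed under D1–D3. Then $c$ is a closure operator. Moreover, if $A\rhd B$ is in $\Sigma$, then $B\subseteq c(A)$, and $U\rhd B$ is in $\Sigma$ whenever $A\subseteq c(U)$ and $U\cap B=\emptyset$.*

**Proof:** Monotonicity of $c$ and the inclusion $B\subseteq c(A)$ follow from D2. For the last claim, D2 gives $(U\cup A)\rhd B$. It also gives $U'\rhd x$ whenever $U'\supseteq U$ and $x\in A\setminus U'$. So D3 removes the elements of $A\setminus U$ from the left side one at a time. Taking $A=c(U)$ and $B$ a singleton now shows that $c$ is idempotent. ∎

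## 3 RULES FOR DEFAULTS

Let $\mathcal K$ be a class of structures. A set $\Gamma$ of defaults *entails* a default over $\mathcal K$ if every structure in $\mathcal K$ satisfying $\Gamma$ satisfies that default. If no class is named, we mean all structures. A system of rules is *sound and complete* if derivability in it coincides with entailment.

**Definition 3.1:** A set $\Sigma$ of defaults is *$k$-closed* over $\mathcal K$ if it contains every default entailed over $\mathcal K$ by at most $k$ of its members. Let $\rho_{\mathcal K}(n)$ be the least $k$ such that every $k$-closed set is closed under entailment. ∎

A sound and complete system with at most $k$ premises per rule exists iff $k\ge\rho_{\mathcal K}(n)$. Indeed, the strongest sound system of this kind consists of all entailments with at most $k$ premises. A lower bound on $\rho$ therefore applies whatever side conditions the rules carry.

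### 3.1 The exact number of premises

**Example 3.2:** Write $\Omega=\{a,b\}\cup X$, where $|X|=N-2$. Let $\Delta$ consist of the $N-1$ defaults
$$b\rhd x\quad(x\in X),\qquad (X\cup\{a\})\rhd b,$$
and let $\tau$ be $\{a,b\}\rhd X$. Then $\Delta$ entails $\tau$. To see this, note that the first group of defaults gives $f(X)\subseteq f(b)$. If $f(X)\neq\emptyset$, the last default gives $f(X)\cup f(a)\supsetneq f(b)$. Hence $f(\{a,b\})\supsetneq f(b)\supseteq f(X)$. ∎

The intermediate fact $f(X)\subseteq f(b)$ is not a default. As we now show, no sequence of defaults can break this argument into smaller steps.

**Proposition 3.3:** *Some set of defaults contains $\Delta$, omits $\tau$, and is $(N-2)$-closed over full structures, and hence over all structures.*

**Proof:** Let $\Theta$ consist of the defaults $\{a,b\}\rhd V$ with $V\subsetneq X$. Let $\Sigma$ consist of

1. the defaults $U\rhd\emptyset$;
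2. the defaults $U\rhd x$ with $b\in U$ and $x\in X\setminus U$;
3. the default $(X\cup\{a\})\rhd b$;
4. the members of $\Theta$.

Then $\Delta\subseteq\Sigma$, and $\Delta$ entails all of $\Sigma$. Since $|X|\ge2$, we have $\tau\notin\Sigma$.

We first show that $\tau$ is the only default outside $\Sigma$ that $\Delta$ entails over full structures. For $S\subseteq X$ with $|S|\geq2$, let $M_S$ have the clusters
$$\Omega,\qquad\{a\},\qquad\{b,x\}\quad(x\in S).$$
Each $M_S$ is full and satisfies $\Delta$. Suppose $U\rhd V$ holds in all of them and $V\ne\emptyset$. The cluster $\{a\}$ shows that $a\notin V$.

If $b\in V$, then $M_X$ forces $X\subseteq U$. It also forces $a\in U$, since $\{a\}$ is the only cluster missing $V$. So the default is of type 3.

Otherwise $V\subseteq X$, and $M_X$ forces $b\in U$. If $|V|=1$, the default is of type 2. If $|V|\ge2$, the only cluster of $M_V$ missing $V$ is $\{a\}$, so $a\in U$. The default is then of type 4 or is $\tau$.

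It remains to show that no $\Gamma\subseteq\Sigma$ with $|\Gamma|\le N-2$ entails $\tau$. Each default of type 2 or 3 follows from a single member of $\Delta$. So for some $\delta\in\Delta$, the set $\Theta\cup(\Delta\setminus\{\delta\})$ entails all of $\Gamma$.

Suppose $\delta$ is $(X\cup\{a\})\rhd b$. Take the clusters $\Omega$ and $\{b,x\}$ for $x\in X$. Here $b\rhd V$ holds for every $V\subsetneq X$, so $\Theta\cup(\Delta\setminus\{\delta\})$ holds.

Suppose instead that $\delta$ is $b\rhd y$. Take the same clusters together with $\{a,y\}$. The defaults $b\rhd x$ with $x\ne y$ still hold. So does $\Theta$, since every cluster meets $\{a,b\}$ and each $V\subsetneq X$ misses some $\{b,x\}$. The new cluster makes $(X\cup\{a\})\rhd b$ true.

In both cases the structure is full and every cluster meets $X$. Thus $\Gamma$ holds and $\tau$ fails. ∎

For the matching upper bound, we show that four kinds of inference can be carried out with $N-1$ premises at a time.

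**Lemma 3.4:** *Suppose $\Sigma$ is $(N-1)$-closed and contains $A\rhd B$. Let $U$ and $V$ be disjoint.*

*(a) If $V\subseteq c(B)$ and $A\cap V=\emptyset$, then $A\rhd V$ is in $\Sigma$.*

*(b) If $A\subseteq c(B)$, then $B\subseteq c(\emptyset)$.*

*(c) If $A\subseteq c(U)$ and $V\subseteq c(B)$, then $U\rhd V$ is in $\Sigma$.*

*(d) If $A\subseteq c(U\cup B)$ and $V\subseteq c(U)\cap c(B)$, then $U\rhd V$ is in $\Sigma$.*

**Proof:** Since $N-1\ge3$, Lemma 2.3 applies.

(a) The defaults $A\rhd B'$ and $B'\rhd x$ entail $A\rhd(B'\cup\{x\})$. Use this to add the elements of $V\setminus B$ one at a time, and then apply D2. The case $A=B=\emptyset$, together with D2, shows that
$$V\subseteq c(\emptyset)\quad\text{implies}\quad(U\rhd V)\in\Sigma.\tag{1}$$

(b) We may assume that $B\neq\emptyset$. The defaults $A\rhd B$ and $B\rhd x$, for $x\in A$, entail $\emptyset\rhd B$. This suffices if $|A|\le N-2$. Otherwise $B=\{b\}$ and $A=\Omega\setminus\{b\}$. Choose $a\in A$ and let $X=A\setminus\{a\}$. Then $\Sigma$ contains the set $\Delta$ of Example 3.2, and hence contains $\{a,b\}\rhd X$. This default and $b\rhd a$ give $f(A)\subseteq f(b)$. Together with $A\rhd b$ they entail $\emptyset\rhd b$, using three premises.

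(c) If $U\cap B=\emptyset$, Lemma 2.3 gives $U\rhd B$, and (a) gives $U\rhd V$. If $U\subseteq B$, then $A\subseteq c(B)$, so (b) gives $V\subseteq c(\emptyset)$ and (1) applies. In the remaining case $|U|\ge2$. Since $B\subseteq c(A)\subseteq c(U)$, the set $\Sigma$ contains

- $A\rhd B$;
- $B\rhd x$ for each $x\in V\setminus B$;
- $U\rhd x$ for each $x\in(A\cup B)\setminus U$ that is not in $V\setminus B$.

There are at most $1+N-|U|\le N-1$ of these defaults. They give $f(B)\subseteq f(U)$ and $f(V)\subseteq f(B)$, and therefore $f(A)\subseteq f(U)$. If $f(V)\ne\emptyset$, then $f(V)\subseteq f(B)\subsetneq f(A)\subseteq f(U)$. So they entail $U\rhd V$.

(d) If $U=\emptyset$, use (1). If $B\subseteq U\cup V$, then $c(U\cup B)=c(U)$, and (c) applies. Assume that neither holds, and put
$$V'=(V\cup B)\setminus U,\qquad A'=A\setminus(U\cup V).$$
The sets $U,V',A'$ are pairwise disjoint, $U\neq\emptyset$, and $V\subsetneq V'$. Hence $|V|+|A'|\le N-2$.

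Since $A\subseteq c(U\cup A')$ and $V'\subseteq c(B)$, part (c) puts $(U\cup A')\rhd V'$ in $\Sigma$. The set $\Sigma$ also contains $U\rhd x$ for $x\in V$, and $(U\cup V')\rhd x$ for $x\in A'$. We claim that these at most $N-1$ defaults entail $U\rhd V$. They give $f(V)\subseteq f(U)$. So if $U\rhd V$ fails, then $\emptyset\neq f(U)=f(V)\subseteq f(V')$. It follows that $f(U\cup A')\subseteq f(U\cup V')=f(V')$, contradicting $(U\cup A')\rhd V'$. ∎

**Theorem 3.5:** *If $\mathcal K$ is the class of all structures, or of all full structures, then $\rho_{\mathcal K}(n)=2^n-1$ for every $n\ge2$.*

**Proof:** The lower bound follows from Example 3.2 and Proposition 3.3. For the upper bound, let $\Sigma$ be $(N-1)$-closed and suppose that it omits $U\rhd V$. We find a model of $\Sigma$ in which $U\rhd V$ fails.

By (1), $V\not\subseteq c(\emptyset)$. By Lemmas 2.2, 2.3, and 3.4(b), $M_c$ satisfies $\Sigma$. If $V\not\subseteq c(U)$, then $M_c$ refutes $U\rhd V$. So assume that $V\subseteq c(U)$, and define
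$$d(Z)=\begin{cases}c(Z\cup U)&\text{if }V\subseteq c(Z),\\ c(Z)&\text{otherwise.}\end{cases}$$
This is a closure operator. Its closed sets are the $c$-closed sets that contain $U$ if they contain $V$. We have $d(\emptyset)=c(\emptyset)$ and $U\subseteq d(V)$, so $M_d$ refutes $U\rhd V$.

Suppose that $M_d$ also refutes some $A\rhd B$ in $\Sigma$. Since $B\subseteq d(A)$, this means that $B\not\subseteq c(\emptyset)$ and $A\subseteq d(B)$. By Lemma 3.4(b), $d(B)\ne c(B)$. Hence $V\subseteq c(B)$ and $A\subseteq c(B\cup U)$. Lemma 3.4(d) now puts $U\rhd V$ in $\Sigma$, a contradiction.

If $\Sigma$ is $(N-1)$-closed over full structures, the same argument applies. Moreover $c(\emptyset)=\emptyset$, because a default $\emptyset\rhd a$ has no full model and so entails $U\rhd V$. Thus $M_c$ and $M_d$ are full. ∎

### 3.2 Restricting the order

Our countermodels have many incomparable clusters, so one might hope that limiting incomparability restores a finite system.

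Let $\mathcal P$ be a nonempty class of nonempty partially ordered sets, called *scales*. A structure is *$\mathcal P$-scaled* if there are $P\in\mathcal P$ and a map $r:W\to P$ such that $u\succeq v$ iff $r(u)\ge r(v)$. The map need not be one-to-one or onto. Write $\rho_{\mathcal P}$ for the bound associated with this class of structures. The *width* of a scale is the supremum of the sizes of its antichains.

For such a class, a finite sound and complete set of schematic rules exists iff $\rho_{\mathcal P}(n)$ is bounded in $n$. One direction is immediate. For the other, the sets occurring in an inference with at most $k$ premises cut $\Omega$ into at most $3^{k+1}$ nonempty cells. Whether the inference is an entailment depends only on which cells make up which sets. There are finitely many such patterns, and each valid one is a sound schematic rule.

**Theorem 3.6:** *Let $n\ge2$.*

*(a) If the scales in $\mathcal P$ have no finite bound on their width, then $\rho_{\mathcal P}(n)=2^n-1$.*

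*(b) If their largest width is $w$, where $2\le w<\infty$, then $\rho_{\mathcal P}(n)\ge\lceil2^n/w\rceil-1$.*

*(c) Suppose all scales are linear. If their largest size is $h<\infty$, then $\rho_{\mathcal P}(n)\le h+1$. Otherwise $\rho_{\mathcal P}(n)\le2$.*

*Consequently, finitely many rules suffice for $\mathcal P$-scaled structures iff every scale in $\mathcal P$ is linear.*

**Proof:** (a) Every $M_d$ is $\mathcal P$-scaled. By Lemma 2.2, entailment is the same as over all structures, so Theorem 3.5 applies.

(b) Put $m=\lceil N/w\rceil$, so that $m<N$. We may assume that $m\ge2$. Let $\Sigma$ consist of the defaults $U\rhd\emptyset$ and the defaults $U\rhd x$ with $|U|\ge m$.

We claim that $\Sigma$ has no nonempty $\mathcal P$-scaled model. In such a model, $f(U)=W$ whenever $|U|\ge m$. Also $f(x)\ne W$ for every $x$, since $(\Omega\setminus\{x\})\rhd x$ holds. By the theorem of Dilworth [1950], a partially ordered set of finite width at most $w$ is a union of $w$ chains. So $W$ is a union of $w$ totally preordered sets.

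For each $x$, choose a world outside $f(x)$. For some set $U$ of $m$ assignments, the chosen worlds lie in the same totally preordered set. Each $f(x)$ is closed downward, so a most likely one of these worlds lies outside $f(U)$. This contradiction proves the claim. Thus $\Sigma$ entails $\emptyset\rhd\Omega$, which it does not contain.

It remains to show that $\Sigma$ is $(m-2)$-closed. Take members $U_i\rhd x_i$ of $\Sigma$, for $1\le i\le k\le m-2$, and a default $U\rhd V$ outside $\Sigma$. We color $\Omega$ red and blue.

- If $|V|\ge2$, choose distinct $v,v'\in V$. Color red $v$ and one element of each $U_i\setminus\{v'\}$.
- Otherwise $|V|=1$ and $|U|<m$. Color red one element of each $U_i\setminus U$.

Color everything else blue. Fewer than $m$ elements are red, so each $U_i$ contains both colors. Use the nonempty color classes as clusters. The resulting structure is $\mathcal P$-scaled, since some scale has two incomparable points, and it satisfies each $U_i\rhd x_i$. It refutes $U\rhd V$, because $V$ meets both clusters in the first case and $U$ meets at most one in the second.

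(c) We adapt the usual construction of a ranked countermodel [Adams 1975; Lehmann and Magidor 1992]. In a totally preordered structure, the sets $f(U)$ form a chain. So the following entailments hold for pairwise disjoint $U,V_1,V_2$:

- $U\rhd V_1$ and $U\rhd V_2$ entail $U\rhd(V_1\cup V_2)$;
- $(U\cup V_2)\rhd V_1$ and $(U\cup V_1)\rhd V_2$ entail $U\rhd(V_1\cup V_2)$.

Let $\Sigma$ be $k$-closed for the stated value of $k$, and suppose that it omits $U\rhd V$. Put $C=c(U)$. By the first entailment, $U\rhd(C\setminus U)$ is in $\Sigma$, so $V\not\subseteq C$. For $S\subseteq\Omega$, let $s(S)$ be the set of $a\in S$ such that $(S\setminus\{a\})\rhd a$ is in $\Sigma$. By the second entailment and induction, $(S\setminus s(S))\rhd s(S)$ is in $\Sigma$.

Define $S_0=\Omega$ and $S_{i+1}=C\cup s(S_i)$. These sets decrease. If $S_{i+1}=S_i$, then $S_i\setminus s(S_i)\subseteq C$, so $s(S_i)\subseteq c(C)=C$ and $S_i=C$. Hence there is a least $j$ with $V\not\subseteq S_{j+1}$.

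Take the elements of $\Omega\setminus S_{j+1}$ as worlds. Arrange them in the levels $S_i\setminus S_{i+1}$, for $0\le i\le j$, with earlier levels more likely. This structure refutes $U\rhd V$, since $V$ contains a world and $U$ does not. It satisfies each $A\rhd B$ in $\Sigma$. For if $B$ contains a world, let $b$ be one at the earliest level, say $i$. Then $A\subseteq S_i$ would put $b$ in $s(S_i)$, so $A$ contains a world at an earlier level.

This finishes the proof if the sizes of the scales have no finite bound. Otherwise we must show that $j<h$. Suppose that $j\ge h$. We claim that the $h+1$ defaults
$$U\rhd(C\setminus U),\qquad(S_i\setminus s(S_i))\rhd s(S_i)\quad(0\le i<h)$$
entail $U\rhd V$, contrary to the closure of $\Sigma$. In a $\mathcal P$-scaled countermodel, $f(U)\subseteq f(V)\ne\emptyset$. So $f(C)\subseteq f(V)$ and $f(C\setminus U)\subsetneq f(V)$. For $i<h$ we have $V\subseteq(C\setminus U)\cup s(S_i)$, and hence $f(V)\subseteq f(s(S_i))$. Therefore
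$$\emptyset\neq f(S_{i+1})=f(s(S_i))\subsetneq f(S_i).$$
This gives $h+1$ distinct nonempty downward closed sets in a structure with at most $h$ levels, which is impossible. ∎

## 4 A LOGIC OF DEFAULTS AND THEIR NEGATIONS

We return to the class of all structures and allow Boolean combinations of defaults. For arbitrary $U,V\subseteq\Omega$, let $U\trianglerighteq V$ abbreviate $U\rhd(V\setminus U)$. In every structure,
$$f(U)\supsetneq f(V)\quad\Longrightarrow\quad U\trianglerighteq V\quad\Longrightarrow\quad f(U)\supseteq f(V).\tag{2}$$
Neither implication reverses. Defaults cannot always detect a tie: a structure consisting of two tied worlds satisfies the same defaults as the one in which those worlds are incomparable. But the situation of Example 2.1 does reveal a tie.

**Definition 4.1:** Let $g=(Y,X_1,X_2)$ be a triple of pairwise disjoint sets, and put $X_g=X_1\cup X_2$. Define the formulas
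$$\begin{aligned}
\mathrm{gauge}(g)&:\quad (Y\rhd X_1)\wedge(Y\rhd X_2)\wedge\neg(Y\rhd X_g),\\
\mathrm{up}_g(V)&:\quad (V\trianglerighteq X_1)\wedge(V\trianglerighteq X_2),\\
\mathrm{dn}_g(V)&:\quad (X_g\trianglerighteq V)\vee\bigl(\mathrm{up}_g(V\setminus X_g)\wedge\neg((V\setminus X_g)\rhd X_g)\bigr).
\end{aligned}$$
We call $g$ a *gauge* when the first formula holds. ∎

**Lemma 4.2:** *If $g$ is a gauge in a structure, then $f(X_g)\neq\emptyset$. Moreover, $\mathrm{up}_g(V)$ holds iff $f(V)\supseteq f(X_g)$, and $\mathrm{dn}_g(V)$ holds iff $f(V)\subseteq f(X_g)$.*

**Proof:** We have $f(X_g)\subseteq f(Y)$, and $Y\rhd X_g$ fails. So $f(X_g)=f(Y)\ne\emptyset$, and each $f(X_i)$ is a proper subset of $f(X_g)$. The claim about $\mathrm{up}_g$ follows from (2). The two disjuncts of $\mathrm{dn}_g(V)$ now say, respectively, that $f(V\setminus X_g)$ is a proper subset of $f(X_g)$ and that it equals $f(X_g)$. ∎

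We add four schemes to D1–D3.

**D4.** $(U\rhd V)\wedge(V\rhd U)\Rightarrow(\emptyset\rhd(U\cup V))$.

**D5.** $\mathrm{gauge}(g)\wedge\mathrm{up}_g(V)\wedge(U\trianglerighteq V)\Rightarrow\mathrm{up}_g(U)$.

**D6.** $\mathrm{gauge}(g)\wedge\mathrm{dn}_g(U)\wedge\mathrm{dn}_g(V)\wedge((U\cup V)\trianglerighteq Z)\Rightarrow\mathrm{dn}_g(Z)$.

**D7.** $\mathrm{gauge}(g)\wedge\mathrm{up}_g(U)\wedge\mathrm{dn}_g(V)\Rightarrow\bigl((U\rhd V)\Leftrightarrow\neg(\mathrm{dn}_g(U)\wedge\mathrm{up}_g(V))\bigr)$.

A set of defaults *satisfies* a formula if the formula is true when exactly the members of that set are counted as true.

**Theorem 4.3:** *A set $\Sigma$ of defaults over $\Omega$ is the set of defaults true in some structure iff it satisfies D1–D7. The structure can be taken to be finite.*

**Proof:** The hypothesis of D4 gives $f(U)=f(V)$, and hence forces both sets to be empty. The validity of D5–D7 follows from Lemma 4.2 and (2).

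For the converse, suppose that $\Sigma$ satisfies D1–D7, and evaluate all formulas in $\Sigma$. By Lemma 2.3, $c$ is a closure operator. If $U$ and $V$ are disjoint and both $\emptyset\rhd U$ and $\emptyset\rhd V$ hold, then D2 and D4 give $\emptyset\rhd(U\cup V)$. Hence
$$\emptyset\rhd c(\emptyset).\tag{3}$$

Let $g$ be a gauge. We have
$$\mathrm{up}_g(V)\quad\text{iff}\quad X_g\subseteq c(V).$$
The forward direction follows from D2. For the reverse, $\mathrm{up}_g(c(V))$ holds by D1, and D5 removes the elements of $c(V)\setminus V$ one at a time.

By D1 and D6, the sets satisfying $\mathrm{dn}_g$ include $X_g$ and are closed under unions and subsets. So they are exactly the subsets of some set $E_g$. By D6 again, $c(E_g)=E_g$. Say that $V$ is *level with* $g$ if both $\mathrm{up}_g(V)$ and $\mathrm{dn}_g(V)$ hold. By Definition 4.1, the first component of $g$ is level with $g$.

Call $C$ *saturated* if $c(C)=C$ and $E_g\subseteq C$ for every gauge $g$ with $X_g\subseteq C$. Saturated sets are closed under intersections and include $\Omega$. Let $e(V)$ be the least saturated superset of $V$. We show in four steps that $M_e$ is the required structure.

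*Step 1. If $g$ is a gauge, $c(C)=C$, $X_g\subseteq C$, and $y\in E_g\setminus C$, then $C\subseteq E_g$ and $\mathrm{up}_g(y)$ holds.*

We have $\mathrm{up}_g(C)$ and $\mathrm{dn}_g(y)$, but not $C\rhd y$. Apply D7.

*Step 2. Each $E_g$ is saturated.*

Let $g=(Y,X_1,X_2)$. Suppose that $g'$ is a gauge with $X_{g'}\subseteq E_g$ and that $y\in E_{g'}\setminus E_g$. By Step 1, $E_g\subseteq E_{g'}$ and $\mathrm{up}_{g'}(y)$ holds. In particular, $Y$, $X_1$, and $X_2$ all satisfy $\mathrm{dn}_{g'}$.

If $\mathrm{up}_{g'}(X_i)$ held, D5 would give $\mathrm{up}_{g'}(Y)$, and D7 would contradict $Y\rhd X_i$. So $\mathrm{up}_{g'}(X_i)$ fails, and D7 for $g'$ gives $y\rhd X_i$ for $i=1,2$. That is, $\mathrm{up}_g(y)$ holds. Since $y\notin E_g$, D7 for $g$ gives $y\rhd E_g$. But $y$ and $E_g$ are both level with $g'$, so this contradicts D7 for $g'$.

*Step 3. If $V$ is level with a gauge $g$, then $e(V)=E_g$. If $V$ is level with no gauge, then $e(V)=c(V)$ and $V\rhd(e(V)\setminus V)$.*

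In the first case, $X_g\subseteq c(V)\subseteq e(V)$ gives $E_g\subseteq e(V)$, and Step 2 gives the reverse inclusion.

In the second case, suppose that $c(V)$ is not saturated. Step 1 then gives a gauge with $X_g\subseteq c(V)\subseteq E_g$, and $V$ is level with it, a contradiction. Next suppose that $V\rhd Z$ fails for some $Z\subseteq c(V)\setminus V$. A minimal such $Z$ has at least two elements. Splitting it into nonempty parts gives a gauge $(V,Z_1,Z_2)$, again a contradiction.

The empty set is level with no gauge $g=(Y,X_1,X_2)$, since $X_g\subseteq c(\emptyset)$ would give $Y\rhd X_g$ by (3) and D2. So $e(\emptyset)=c(\emptyset)$.

*Step 4. For disjoint $U$ and $V$, we have $U\rhd V$ iff $V\subseteq e(\emptyset)$ or $e(V)\subsetneq e(U)$.*

If $V\subseteq e(\emptyset)$, then $U\rhd V$ by (3) and D2. Assume from now on that $V\not\subseteq e(\emptyset)$.

Suppose that $e(V)\subsetneq e(U)$. If $U$ is level with no gauge, then $U\rhd V$ by Step 3 and D2. If $U$ is level with $g$, then $V\subseteq E_g$. Moreover $\mathrm{up}_g(V)$ fails, since otherwise $e(V)=E_g=e(U)$. So D7 gives $U\rhd V$.

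Conversely, suppose that $U\rhd V$. Then $e(V)\subseteq e(U)$. Suppose also that $U\subseteq e(V)$. If $V$ is level with $g$, then so is $U$, by Step 3 and D5, and this contradicts D7. If $V$ is level with no gauge, then $V\rhd U$ by Step 3 and D2. Now D4 gives $V\subseteq c(\emptyset)$, again a contradiction. So $e(V)\subsetneq e(U)$.

By Lemma 2.2, the defaults true in $M_e$ are exactly those in $\Sigma$. ∎

**Corollary 4.4:** *With propositionally equivalent arguments identified, D1–D7, propositional tautologies, and modus ponens are sound and complete for Boolean combinations of defaults over the class of all structures.*

**Proof:** Soundness was shown above. A consistent formula is true under some assignment of truth values to defaults that satisfies all instances of D1–D7 over its language. By Theorem 4.3, that assignment comes from a structure. ∎

## 5 RELATED WORK

The closest work is Halpern's. His representation theorem and axiomatization concern $\succ^*$. For $\succ'$, he shows that it is an orderly strict partial order, that it agrees with $\succ^*$ on total preorders, and that it can fail the union property. The journal version [Halpern 1997] also lists a relation $\rhd_5$, which holds between $U$ and $V$ iff $(U\setminus V)\succ'(V\setminus U)$. It notes that this relation is widely used, and that the paper's questions could be asked about it. The relation $\rhd_5$ and our defaults are definable from each other by Boolean combinations, so Section 4 answers the representation and axiomatization questions for it.

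The nonstrict relation $\succeq^*$ has a short axiomatization [Halpern 2003]; see also [Harrison-Trainor, Holliday, and Icard 2017]. That does not axiomatize our defaults in their own language, since $\succeq^*$ cannot be recovered from them. The representation of closure operators in Lemma 2.2 is standard, and is essentially the one used for functional dependencies by Armstrong [1974]. The method of exhibiting a $k$-closed set that is not closed also comes from database theory [Casanova, Fagin, and Papadimitriou 1984].

In default reasoning, the nearest negative result concerns consequence defined by a probability threshold. Hawthorne and Makinson [2007] studied its rules, and Paris and Simmonds [2009] showed that no finite set of them is complete. Theorem 3.5 concerns a purely ordinal semantics and determines the exact number of premises.

Our defaults have also arisen by a different route. Beierle, Eichhorn, Kern-Isberner, and Kutsch [2016, 2021] study *weakly skeptical* inference, which accepts a conclusion when some ranking supports it and none supports its negation. The idea resembles the argumentative inference of Benferhat, Dubois, and Prade [1993]. A *ranking function* is a map $\kappa:\Omega\to\mathbb N$ that takes the value 0 somewhere. Put $\kappa(U)=\min_{a\in U}\kappa(a)$, with $\kappa(\emptyset)=\infty$. The weakly skeptical relation of a nonempty set $O$ of ranking functions accepts $U\rhd V$ if $V=\emptyset$, or if $\kappa(U)\le\kappa(V)$ for all $\kappa\in O$ with at least one inequality strict.

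**Proposition 5.1:** *The weakly skeptical relations on $\Omega$ are exactly the sets of defaults true in full structures.*

**Proof:** Given $O$, take the worlds $O\times\Omega$, with $\pi(\kappa,a)=a$. Let $(\kappa,a)\succeq(\kappa',b)$ iff $\kappa=\kappa'$ and $\kappa(a)\le\kappa(b)$. This structure is full, and $f(U)\supseteq f(V)$ iff $\kappa(U)\le\kappa(V)$ for all $\kappa\in O$.

Conversely, given a full structure and a world $w$, let $\kappa_w(a)$ be 0 if $w\in f(a)$ and 1 otherwise. This is a ranking function, since $w\in f(\pi(w))$. For nonempty $U$, we have $\kappa_w(U)=0$ iff $w\in f(U)$. So the set of all $\kappa_w$ agrees with the structure on defaults with both sides nonempty. Both accept $U\rhd\emptyset$, and both reject $\emptyset\rhd V$ for $V\neq\emptyset$. ∎

Thus weakly skeptical inference, with $O$ ranging over all nonempty sets of ranking functions, also needs exactly $2^n-1$ premises. Its relations are characterized by D1–D7 together with $\neg(\emptyset\rhd V)$ for nonempty $V$. The earlier papers examine individual postulates for this form of inference. To our knowledge, neither the bound nor a representation theorem was known.

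## 6 CONCLUSION

For default reasoning over partial preorders, the choice between Halpern's two strict liftings is a choice between rules with two premises and rules with $2^n-1$. Among classes of structures given by likelihood scales, totality is exactly the condition under which $\succ'$ has a finite system of rules. Over all structures, the obstruction lies in the form of the rules. Allowing Boolean combinations of defaults makes the relevant ties expressible, and seven schemes then suffice.
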